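# Covariant compositional networks: polylogarithmic degree suffices for graphs, but fourth order relations need linear order

Claude

*Autonomous unpublished manuscript*

## Abstract

In a compositional network each neuron depends on a subset of the $n$ input objects and covaries with permutations of that subset. Such networks can be strengthened by raising the order $k$ of the activations, or by multiplying $p$ incoming activations instead of adding them. We study how far these two devices go. On undirected weighted graphs, invariant activations and $p=O(\log^3 n)$ give universality, without assuming the reconstruction conjecture. In contrast, we construct two sparse fourth order relations that no compositional network separates unless $pk=\Omega(n)$. This holds at any depth and width, even with a neuron for each of the $2^n$ subsets. A variant of the example forces Fourier space activations of any type to have exponential dimension when $p$ is bounded.

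## 1. Introduction

The expressive power of permutation equivariant networks is usually measured by the order of their activations. When every neuron is equivariant to the whole symmetric group $\mathbb S_n$, this hierarchy is well understood. Order $n$ is universal (Ravanbakhsh, 2020), and order $\Omega(n)$ is already needed for graphs (Cai et al., 1992; Geerts, 2020).

Thiede, Hy & Kondor (2020), building on Kondor et al. (2018), describe a larger class of *compositional* networks, in which each neuron is responsible for a subset of the objects. They propose enriching these networks with higher order activations and with covariant products, and suggest fourth order models for learning rules about quadruples of atoms. The known lower bounds do not transfer to this setting, because a subset can carry $n$ bits of symmetry breaking information at no cost in order.

Existing results on such networks come from reconstruction theory. Invariant activations combined by summation separate all graphs if the Kelly–Ulam reconstruction conjecture holds (Cotta et al., 2021). Tahmasebi et al. (2020) and Thiede, Zhou & Kondor (2021) avoid the conjecture by marking a subgraph with information about vertices outside it. On the negative side, there are non-reconstructible tournaments (Stockmeyer, 1977), ternary relations (Pouzet, 1979) and hypergraphs (Kocay, 1987). These give lower bounds against order zero. We know of no previous lower bound that grows with $n$ when all subsets are available as domains.

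In this paper we show that the answer depends sharply on the input. For graphs, products of polylogarithmically many invariant activations are universal, with no information from outside the domains. For fourth order relations, order times degree must be linear in $n$. At bounded degree this matches the general upper bound of order $n$.

## 2. Compositional networks

An input of order $r$ is a tensor $x\in\mathbb R^{[n]^r}$, on which permutations act by
$$[\sigma x]_{i_1,\ldots,i_r}=x_{\sigma^{-1}(i_1),\ldots,\sigma^{-1}(i_r)}.$$
Two inputs are *isomorphic* if they lie in the same orbit. We write $x|_S$ for the entries whose indices all lie in $S$.

Each layer has one neuron for every $S\subseteq[n]$, holding tensors of order at most $k$ indexed by $S$. A *site* is a pair $\alpha=(S,a)$, where $a$ is a tuple of at most $k$ elements of $S$. We call $S$ the domain of $\alpha$, and write $\beta\preceq\alpha$ if the domain of $\beta$ is contained in that of $\alpha$.

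**Definition 1.** A *compositional network of order $k$ and degree $p$* assigns a vector $f^\ell_\alpha(x)$ to each site in each layer $\ell=0,\ldots,L$, as follows.

1. The initial activations are local and covariant:
$$f_{(S,a)}(x)\ \text{depends only on}\ x|_S,\qquad f_{\sigma\alpha}(\sigma x)=f_\alpha(x).\tag{1}$$
They are continuous, and do not depend on $x$ when $|S|>r$.
2. For $\ell\ge1$,
$$f^\ell_\alpha=\xi_\ell\Big(\sum_{\beta_1,\ldots,\beta_p\preceq\alpha}W_\ell(\alpha,\beta_1,\ldots,\beta_p)\,\big(f^{\ell-1}_{\beta_1}\otimes\cdots\otimes f^{\ell-1}_{\beta_p}\big)\Big).\tag{2}$$
Here $\xi_\ell$ is any continuous function, and the weight matrix is unchanged when one permutation is applied to all of its arguments.
3. The output is $f^L_{([n],\emptyset)}$.

By induction, (1) holds in every layer. The depth and the number of channels are unrestricted, and a constant channel provides terms of degree below $p$. The definition covers the following cases.

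1. **Convolutional networks.** After the initial layer, only the neuron with domain $[n]$ is used.
2. **Promotion and summation.** Promoting the children's activations to the parent's domain, adding them and applying an equivariant linear layer is a case of $p=1$.
3. **Covariant products.** For $p>1$, the weights may depend on the full pattern of overlaps among the $p$ children.

Having one neuron per subset is what makes order meaningful. If neurons with the same domain could be permuted among themselves, a tensor of any order could be split into scalar neurons.

## 3. Graphs

With $k=0$ and $p=1$, separating all simple graphs is equivalent to the reconstruction conjecture. One direction is the result of Cotta et al. The other is Kelly's lemma (Kelly, 1957): the vertex-deleted subgraphs determine how often each proper induced subgraph occurs. We show that products remove the need for the conjecture, and that each child only has to compute two numbers.

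For a symmetric matrix $X$ and $T\subseteq[n]$, let
$$e_X(T)=\sum_{i,j\in T}X_{ij},\qquad d_X(T)=\sum_{i\in T}\Big(\sum_{j\in T}X_{ij}\Big)^2 .$$
We call $\pi_X(T)=(e_X(T),d_X(T))$ the *profile* of $T$. For a graph, it consists of the sum of the degrees and the sum of the squared degrees in the subgraph induced by $T$.

**Theorem 1.** *Let $n\ge2$, and let $X,Y$ be non-isomorphic symmetric $n\times n$ matrices with entries in $\{0,\ldots,2n^2\}$. After possibly exchanging $X$ and $Y$, there are $p=O(\log^3n)$ sets $T_1,\ldots,T_p$ such that no $\sigma\in\mathbb S_n$ satisfies*
$$\pi_X(T_i)=\pi_Y(\sigma T_i)\qquad\text{for all } i .$$

**Corollary 2.** *Compositional networks of order $0$, degree $O(\log^3n)$ and depth $L=2$ approximate every continuous invariant function of a real symmetric $n\times n$ matrix, uniformly on compact sets. In particular, they separate all non-isomorphic graphs.*

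The proof isolates one matrix among all relabelings of $X$ and $Y$. Like the isolation argument of Fenner et al. (2016) for matchings, it proceeds in logarithmically many rounds. Our measure of progress is the largest rank $\rho$ of a difference of two surviving matrices. On any $O(\rho)$ vertices, the relabelings show only $n^{O(\rho)}$ different submatrices. This allows $O(\log n)$ matrix–vector products to halve $\rho$, and each product can be fixed by $O(\log n)$ profiles.

Corollary 2 concerns expressive power only. The sum at the top neuron may have up to $n!$ nonzero terms.

## 4. Fourth order relations

The usual hard instances for convolutional networks encode a system of parity equations, with a pair of objects for each variable and an entry for each local solution of an equation (Cai et al., 1992). A compositional network of order $0$ and degree $1$ decides whether such a system is solvable. It looks for a subset that has one object from each pair and contains one entry per equation. The weakness is that deleting an object fixes a variable and leaves its equations visible.

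Our example keeps the global parity twist of Cai et al. As in Pouzet's examples, however, it is arranged so that deleting objects destroys the evidence.

Let $B$ be a simple $4$-regular graph on $m$ nodes such that:

- **(B1)** $B$ has no nontrivial automorphism;
- **(B2)** every set $C$ of at most $\delta m$ nodes spans at most $\frac54|C|$ edges.

For some absolute $\delta>0$, a random $4$-regular graph has both properties with probability tending to one. Property (B1) is due to Bollobás (1982). Property (B2) restates the fact that small linear sized sets have edge expansion at least $3/2$ (Hoory et al., 2006, Section 4.6).

The objects are the triples $(u,e,s)$, where $u$ is a node, $e$ is an edge at $u$, and $s=\pm1$. We call the pair $(u,e,\pm1)$ an *axis*. Number the four edges at each node, and identify the eight objects of the node with the signed standard basis vectors of $\mathbb R^4$. For $b\in\{\pm1\}^m$, let $x_b$ be the $0/1$ tensor of order four with the following nonzero entries.

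1. **Chirality entries:** all quadruples $(a_1,a_2,a_3,a_4)$ of objects of one node $u$ with $\det(a_1,a_2,a_3,a_4)=b_u$.
2. **Link entries:** all quadruples $\big((u,e,s),(u,e,-s),(v,e,s),(v,e,-s)\big)$, where $e$ joins $u$ to $v$ and $s=\pm1$.

Write $x$ for the tensor with all $b_u=1$, and $x^u$ for the tensor in which only $b_u$ is $-1$. For general $n$, take $m=\lfloor n/8\rfloor$ and add objects that occur in no nonzero entry.

**Theorem 3.** *There is an $\varepsilon>0$ such that the following holds for all large $n$ and every node $u$. The tensors $x$ and $x^u$ have $O(n)$ nonzero entries and are not isomorphic. Every compositional network of order $k$ and degree $p$ with $pk\le\varepsilon n$ gives them the same output.*

Thus invariant activations fail at every degree, and bounded degree requires order $\Omega(n)$. In particular, a fourth order architecture is far from sufficient for general fourth order relations.

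The determinant is what makes the example work. If two axes of a node each lose an object, then exchanging the two survivors reverses the chirality, so the node no longer constrains anything. A domain can therefore cut at most one of the four links of a node without losing that node's equation. By (B2), no small set of nodes can be cut out in this way.

## 5. Fourier space activations

Thiede, Hy & Kondor (2020) also allow activations of arbitrary Fourier type. These are not all low order tensors. For example, the sign representation has dimension one but requires order $|S|-1$.

In a *general compositional network of degree $p$*, the neuron with domain $S$ holds a vector in any representation of the symmetric group of $S$. Bijections between domains identify these spaces compatibly. The initial layer is as in Definition 1. Each later layer is an equivariant polynomial map of degree at most $p$, in which neuron $S$ reads only the subsets of $S$. The output is a component of trivial type at the neuron $[n]$.

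**Theorem 4.** *There is an $\varepsilon>0$ such that, for all large $n$, there are two non-isomorphic $0/1$ tensors of order eight on $n$ objects with the following property. Any general compositional network of degree $p$ that separates them uses an irreducible representation of dimension greater than $2^{\varepsilon n/p}$.*

## 6. Conclusions

Covariant products make compositional networks universal on undirected graphs at order zero and polylogarithmic degree. No comparable result holds for relations in general. For fourth order inputs, order times degree must be linear. For eighth order inputs, other actions of the symmetric group do not avoid exponential dimension at bounded degree.

We leave open the cases of non-symmetric matrices and third order tensors. We also do not expect $\log^3 n$ to be optimal, since for simple graphs the reconstruction conjecture predicts degree one.

## Appendix A: Supporting propositions

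### A.1 Matrices

Let $\mathcal A$ be the set of all relabelings of the matrices $X$ and $Y$ of Theorem 1. We write $1_T$ for the indicator vector of $T$, and $M[I,R]$ for the submatrix of $M$ with rows $I$ and columns $R$.

**Proposition 5.** *For every $G\in\mathcal A$ and $T\subseteq[n]$, there are $O(\log n)$ sets such that any $Z\in\mathcal A$ having the same profiles as $G$ on these sets satisfies $Z1_T=G1_T$.*

**Proof.** Fix $U\subseteq[n]$, and let $z,g\in\mathbb R^U$ be the restrictions of $Z1_U$ and $G1_U$ to $U$. The entries of $g$ are integers in $[0,2n^3]$. Binary expansion therefore gives $g=\sum_j2^j1_{A_j}$, with $O(\log n)$ sets $A_j\subseteq U$. We have $\|z\|^2=d_Z(U)$ and, since $Z$ is symmetric,
$$2\langle 1_{A_j},z\rangle=e_Z(U)+e_Z(A_j)-e_Z(U\setminus A_j).$$
The same identities hold for $g$ and $G$. If the profiles agree on $U$ and on all the sets $A_j$ and $U\setminus A_j$, then $\|z\|^2=\langle g,z\rangle=\|g\|^2$. Hence $z=g$.

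Apply this to $U=T$, $U=[n]\setminus T$ and $U=[n]$. The first choice fixes the coordinates of $Z1_T$ in $T$. The other two fix the remaining coordinates, because $Z1_T=Z1_{[n]}-Z1_{[n]\setminus T}$. ∎

**Proposition 6.** *For every $G\in\mathcal A$ and every $R\subseteq[n]$ of size $\rho\ge1$, there are $q=\lceil10\log_2n\rceil+2$ sets $U_1,\ldots,U_q\subseteq R$ with the following property. If $Z\in\mathcal A$ and $Z1_{U_t}=G1_{U_t}$ for all $t$, then*
$$\operatorname{rank}\,(Z-G)[[n],R]<\rho/8 .$$

**Proof.** Put $j=\lceil\rho/8\rceil$. Let $\mathcal M$ be the set of matrices of rank $j$ of the form $(Z-G)[I,R]$, with $Z\in\mathcal A$ and $|I|=j$.

There are at most $n^j$ choices of $I$. Each $Z$ is $\sigma X$ or $\sigma Y$ for some $\sigma$, and $Z[I,R]$ is determined by this alternative and the values of $\sigma^{-1}$ on $I\cup R$. Therefore $|\mathcal M|\le2n^{2j+\rho}\le2n^{10j}$.

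Choose the $U_t$ independently and uniformly among the subsets of $R$. A matrix of rank $j$ annihilates a uniformly random $0/1$ vector with probability at most $2^{-j}$, since $j$ coordinates of a kernel vector are determined by the others. The probability that some member of $\mathcal M$ annihilates every $1_{U_t}$ is thus at most $2n^{10j}2^{-jq}<1$. Fix sets for which this does not happen.

If $(Z-G)[[n],R]$ has rank at least $\rho/8$, then some $j$ of its rows form a member of $\mathcal M$. In that case $(Z-G)1_{U_t}\ne0$ for some $t$. ∎

**Proposition 7.** *Let $D$ and $\Delta$ be symmetric $n\times n$ matrices with $\operatorname{rank}(D+\Delta)\le\operatorname{rank}D=\rho$. Let $R$ index $\rho$ linearly independent columns of $D$. Then*
$$\operatorname{rank}\Delta\le2\operatorname{rank}\Delta[[n],R].$$

**Proof.** Put $E=D+\Delta$ and $j=\operatorname{rank}\Delta[[n],R]$. The space $N$ of vectors supported on $R$ and annihilated by $\Delta$ has dimension $\rho-j$, and $D$ is injective on it. Since $DN=EN$, the ranges of $D$ and $E$ share a subspace of dimension $\rho-j$. Their sum $V$ therefore has dimension at most $\rho+j$.

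The range of $\Delta$ lies in $V$. It also lies in $N^\perp$, because $\Delta$ is symmetric. Since $D$ is symmetric, $N\cap V^\perp\subseteq N\cap\ker D=\{0\}$. Hence
$$\operatorname{rank}\Delta\le\dim(V\cap N^\perp)=\dim V-\dim N\le2j.\qquad∎$$

### A.2 The fourth order example

The *flip* of an edge $e=uv$ is the permutation that exchanges the two objects of the axis $(u,e,\pm1)$ and the two objects of the axis $(v,e,\pm1)$. It preserves the set of link entries, and it maps $x_b$ to the tensor obtained by negating $b_u$ and $b_v$.

Fix a site $\alpha=(S,a)$. We use the following terms.

- A node is *marked* if one of its objects occurs in $a$.
- An edge is *whole* if all four objects of its two axes lie in $S$.
- A node is *weak* if at most two of its edges are whole.

Let $B_\alpha$ be the graph formed by the unmarked nodes and the whole edges between them. Let $\Gamma_\alpha$ be the group generated by the flips of its edges. Elements of $\Gamma_\alpha$ move only objects of $S$, and they fix $\alpha$.

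A node is *safe* for $\alpha$ if it is unmarked and its component in $B_\alpha$ either contains a weak node or has more than $\delta m$ nodes. Applying any flip to a site preserves its marked nodes and whole edges, and hence its safe nodes.

**Proposition 8.** *For every site $\alpha=(S,a)$:*

1. *If $u$ and $v$ lie in the same component of $B_\alpha$, then $\gamma x^u=x^v$ for some $\gamma\in\Gamma_\alpha$.*
2. *If $v$ is unmarked and weak, then some permutation $\tau$ moves only objects of $S$, fixes $\alpha$, and satisfies $(\tau x^v)|_S=x|_S$.*
3. *At most $9|a|$ nodes are unsafe, where $|a|$ is the length of $a$.*

**Proof.** For part 1, flip the edges of a path from $u$ to $v$.

For part 2, let $e$ and $e'$ be two edges at $v$ that are not whole. Then $S$ contains no link entry of either edge. There are three cases.

- Some axis of $v$ is disjoint from $S$. Then $S$ contains no chirality entry of $v$, and we take $\tau$ to be the identity.
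- The axis of $v$ belonging to $e$ or to $e'$ lies inside $S$. Let $\tau$ exchange its two objects.
- Each of these two axes meets $S$ in exactly one object. Let $\tau$ exchange these two objects.

In the last two cases, $\tau$ moves no object that occurs in a link entry inside $S$. On the objects of $v$ that lie in $S$, it agrees with a reflection of $\mathbb R^4$. So it reverses all determinants at $v$ and changes no other entry inside $S$.

For part 3, let $C$ be a component of $B_\alpha$ consisting of unsafe nodes, and let $t(C)$ count the edges from $C$ to marked nodes. Every node of $C$ has at least three whole edges, each ending in $C$ or at a marked node. Also $|C|\le\delta m$, so (B2) gives
$$3|C|\le\tfrac52|C|+t(C).$$
Thus $|C|\le2t(C)$. Since $\sum_Ct(C)\le4|a|$, at most $8|a|$ unmarked nodes are unsafe. At most $|a|$ nodes are marked. ∎

### A.3 Small representations

An *orientation* of a finite set is an ordering of it, taken up to even permutations.

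**Proposition 9.** *An irreducible representation of $\mathbb S_s$ of dimension at most $D$ embeds in the space of functions of pairs $(a,o)$, where $a\in[s]^j$ for some $j\le2\log_2D$, and $o$ is an orientation of $[s]$.*

**Proof.** Let $\lambda$ be its Young diagram and $\lambda'$ the transpose, and put $j=s-\max(\lambda_1,\lambda'_1)$. By Young's rule (Sagan, 2001), the representation occurs either in the permutation action on $[s]^j$ or in the product of that action with the sign representation. Both embed in the stated space.

It remains to show that the dimension satisfies $d_\lambda\ge2^{j/2}$. We use induction on $s$. The claim is trivial for $j=0$. Otherwise, $\lambda$ either has two removable corners, or is a rectangle with both sides at least $2$, which has two removable corners after one box is removed. Removing a box lowers $j$ by at most one. In either case the branching rule gives $d_\lambda\ge2\cdot2^{(j-2)/2}$. ∎

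## Appendix B: Proofs

**Proof of Theorem 1.** We maintain a nonempty family $\mathcal F\subseteq\mathcal A$, starting from $\mathcal F=\mathcal A$. Let $\rho$ be the largest rank of a difference of two members of $\mathcal F$. While $\rho\ge1$, we perform the following round.

Choose $G,H\in\mathcal F$ such that $D=G-H$ has rank $\rho$, and let $R$ index $\rho$ independent columns of $D$. Take $U_1,\ldots,U_q$ from Proposition 6, and apply Proposition 5 to $G$ and each $U_t$. This produces $O(\log^2n)$ sets. Keep only those $Z\in\mathcal F$ that have the same profiles as $G$ on all of these sets. In particular, $G$ is kept.

Let $Z$ be a survivor, and put $\Delta=Z-G$. By Propositions 5 and 6, $\operatorname{rank}\Delta[[n],R]<\rho/8$. By the maximality of $\rho$, the matrix $D+\Delta=Z-H$ has rank at most $\rho$. Proposition 7 now gives $\operatorname{rank}(Z-G)<\rho/4$. Hence any two survivors differ by a matrix of rank less than $\rho/2$.

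After at most $\log_2n+1$ rounds, $\mathcal F$ consists of a single matrix $Z^*$. Since $Z^*$ survived every round, it is the only member of $\mathcal A$ with its profiles on the $p=O(\log^3n)$ sets $T_i$ that were used. By exchanging $X$ and $Y$ if necessary and relabeling the sets, we may assume that $Z^*=X$.

If $\pi_X(T_i)=\pi_Y(\sigma T_i)$ for all $i$, then $\sigma^{-1}Y\in\mathcal A$ has the same profiles as $X$ on these sets. Then $\sigma^{-1}Y=X$, a contradiction. ∎

**Proof of Corollary 2.** Let $x$ and $y$ be non-isomorphic real symmetric matrices. Choose a continuous function $\varphi$ that maps the values occurring in them injectively into $\{1,\ldots,2n^2\}$. Applying $\varphi$ entrywise gives non-isomorphic matrices $X$ and $Y$. Take $T_1,\ldots,T_p$ from Theorem 1, exchanging $x$ and $y$ if necessary.

On input $z$, let $Z$ be the matrix with entries $\varphi(z_{ij})$. The initial neuron with domain $A=\{i,j\}$, where $i=j$ is allowed, holds $Z_A=Z_{ij}$. With $A$ and $A'$ ranging over sets of size one or two,
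$$e_Z(T)=\sum_{A\subseteq T}|A|\,Z_A,\qquad d_Z(T)=\sum_{A,A'\subseteq T}|A\cap A'|\,Z_AZ_{A'} .$$
So the sum in (2) can compute $\pi_Z(T)$ in the first layer. Choose $\xi_1$ so that, on integer profiles, its $i$'th channel is the indicator of the value $\pi_X(T_i)$.

In the second layer, the top neuron sums over all tuples $(T'_1,\ldots,T'_p)$ in the $\mathbb S_n$-orbit of $(T_1,\ldots,T_p)$. Each term is the product over $i$ of channel $i$ at $T'_i$. These weights are invariant. The output is at least $1$ on $x$, and by Theorem 1 it is $0$ on $y$.

Two networks can be run in separate channels and their outputs combined by $\xi_2$. The functions computed by networks of the stated form are therefore an algebra that contains the constants. We have shown that this algebra separates orbits, so the Stone–Weierstrass theorem applies on the orbit space of any compact invariant set. ∎

**Proof of Theorem 3.** There are $192$ nonzero entries per node and four per edge, so $O(n)$ in total.

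*The tensors are not isomorphic.* Cyclically shifting the first three indices of a chirality entry gives another nonzero entry, and this fails for link entries. An isomorphism from $x_b$ to $x_{b'}$ therefore preserves the two kinds of entry. The chirality entries determine the partition of the objects into nodes, and the link entries determine the axes and edges. So the isomorphism induces an automorphism of $B$, which is trivial by (B1).

Consequently each axis is mapped to itself. The link entries force the two axes of an edge to be reversed together or not at all. Apart from the added objects, the isomorphism is thus a product of flips. Flips preserve $\prod_vb_v$, which is $1$ for $x$ and $-1$ for $x^u$.

*The outputs agree.* We adapt the argument of moving a twist along unguarded paths (Cai et al., 1992; Dawar & Richerby, 2007). Assume that $\delta m\ge2$ and $9pk\le\delta m$. We prove by induction on $\ell$ that
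$$f^\ell_\alpha(x^u)=f^\ell_\alpha(x)\qquad\text{whenever $u$ is safe for $\alpha$.}\tag{3}$$
Let $\alpha=(S,a)$, and let $C$ be the component of $u$ in $B_\alpha$.

Suppose first that $C$ contains a weak node $v$. Take $\gamma$ and $\tau$ from Proposition 8. Both fix $\alpha$, and $(\tau\gamma x^u)|_S=x|_S$. Hence (1) gives
$$f^\ell_\alpha(x^u)=f^\ell_\alpha(\tau\gamma x^u)=f^\ell_\alpha(x).$$

Otherwise $|C|>\delta m$. Then at least two edges are whole, so $|S|\ge8$. Thus $f^0_\alpha$ does not depend on the input, which settles $\ell=0$.

For $\ell\ge1$, split the tuples $(\beta_1,\ldots,\beta_p)$ in (2) into orbits of $\Gamma_\alpha$, and fix one orbit $O$. The weight is constant on $O$, because $\Gamma_\alpha$ fixes $\alpha$. For each $i$, the set of nodes that are safe for $\beta_i$ is also constant on $O$. By Proposition 8, at most $9pk<|C|$ nodes are unsafe for some $\beta_i$. So there is a node $v\in C$ that is safe for every $\beta_i$ in every tuple of $O$.

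Take $\gamma\in\Gamma_\alpha$ with $\gamma x^u=x^v$. By (1) and the induction hypothesis,
$$f^{\ell-1}_{\beta_i}(x^u)=f^{\ell-1}_{\gamma\beta_i}(x^v)=f^{\ell-1}_{\gamma\beta_i}(x).$$
Since $\gamma$ permutes $O$, this orbit contributes the same amount to (2) on $x^u$ as on $x$. Summing over the orbits proves (3).

By Proposition 8, every node is safe for the output site $([n],\emptyset)$. The theorem follows with $\varepsilon=\delta/100$. ∎

**Proof of Theorem 4.** Take $m=\lfloor n/16\rfloor$. Replace each object $a$ of the construction by two objects $a'$ and $a''$, and pad with unused objects. Let $\hat x_b$ have a $1$ at $(a_1',a_1'',\ldots,a_4',a_4'')$ exactly when $x_b$ has a $1$ at $(a_1,\ldots,a_4)$, and let it be zero elsewhere. The positions within the nonzero entries identify the ordered pairs $(a',a'')$. An isomorphism between $\hat x$ and $\hat x^u$ would therefore induce one between $x$ and $x^u$, so none exists.

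Consider a general network of degree $p$ whose irreducible representations all have dimension at most $D$. Put $k=\lfloor2\log_2D\rfloor$. An *oriented site* is a triple $(\hat S,a,o)$, where $(\hat S,a)$ is a site of order at most $k$ and $o$ is an orientation of $\hat S$.

By Proposition 9, each activation space embeds equivariantly in a space of vector valued functions on the oriented sites of its domain. By complete reducibility, this embedding has an equivariant left inverse. We choose these maps for one domain of each size and transport them to the others. Each layer then becomes an equivariant polynomial map in the new coordinates, and averaging its coefficients over $\mathbb S_n$ makes them invariant. The network now satisfies (1) and (2), with oriented sites in place of sites.

Given an oriented site with domain $\hat S$, let $S$ be the set of original objects that have both copies in $\hat S$. Then $\hat x_b|_{\hat S}$ is determined by $x_b|_S$. Define whole edges and weak nodes using $S$, and call a node marked if a copy of one of its objects occurs in the tuple. Proposition 8 holds with the same proof, with each permutation acting on both copies simultaneously.

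The doubled permutations $\gamma$ and $\tau$ are even and move only objects of $\hat S$. They therefore fix the orientation as well. Flips still preserve the safe nodes of every oriented site. When $|C|>\delta m$, we have $|\hat S|\ge16>8$, so the initial activation again does not depend on the input.

The proof of (3) now applies unchanged, and the outputs on $\hat x$ and $\hat x^u$ agree whenever $9pk\le\delta m$. For large $n$, this holds if $D\le2^{\varepsilon n/p}$ with $\varepsilon=\delta/300$. ∎
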